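\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{\large Entry-exit decisions with random implementation delay:\\ sharp bounds on the number of price triggers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm may enter a project once and exit it once, and the output price is a geometric Brownian motion whose drift is below the discount rate. For a fixed implementation delay, Zhang proved that entry needs at most two price triggers, and at most one if the sum of the entry and exit costs is nonnegative. We study how far this extends when entry is subject to a further independent random lag, during which the firm cannot act. If the law of the lag has at most $n$ modes, the bounds become $2n$ and $2n-1$. For every such price process, both are attained by an $n$-point law when the sum of the costs is close to zero, and rules with fewer triggers can lose almost all the value at some price. For negative sums we identify a critical level: at or below it two triggers suffice for every law, while between it and zero some bounded lag requires infinitely many. For nonnegative sums we find the level from which one trigger suffices for every law, and prove that it is sharp when the drift is positive. The lower bounds assume that the exit option has positive value.\\
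\noindent\textit{Key Words}: entry decision time; random delay; price trigger; optimal stopping problem; rule of signs\\
\noindent\textit{Mathematics Subject Classification (2020)}: 60G40; 91B06
\end{abstract}

\section{Introduction}

Consider a firm that can start a project for a cost $K_I$, run it at a cost rate $C$, and close it for a cost $K_O$. The price of its output is a geometric Brownian motion with drift $\mu$, and the discount rate is $r>\max\{\mu,0\}$. The firm waits until the price reaches certain levels, called triggers, and then decides to enter.

How many triggers does it need? Threshold rules for entry and exit go back to Dixit \cite{Dix}, and implementation delays were added in \cite{BS,GM,Ok}. Zhang \cite{Zh} solved the problem with one entry, one exit and a fixed delay for all values of the costs. He found at most one entry trigger if $K_I+K_O\ge0$, and at most two if $K_I+K_O<0$.

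The length of a delay is often unknown when the decision is made. For example, a permit may be granted quickly or only after an appeal. In \cite{Le}, Lempa treated optimal stopping with an exponential lag. Jeon and Nishihara \cite{JN} allowed general laws and showed that, in their investment model, a random time-to-build has a deterministic certainty equivalent. Thijssen \cite{Th} combined uncertain construction with abandonment and obtained qualitative and numerical results. Disconnected regions are known in models without delay where the firm chooses between different actions \cite{DMV,ZOD}. We know of no earlier sharp bound on the number of entry triggers under a random lag.

We add a random entry lag to the model of \cite{Zh} and change nothing else. If $C\le rK_O$, the firm never exits and one trigger is enough, so let $C>rK_O$. The costs then affect the number of triggers only through
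\begin{equation}\label{e:gamma}
\gamma:=\lambda_2\,\frac{r(K_I+K_O)}{C-rK_O},
\end{equation}
where $\lambda_1<0$ and $\lambda_2>1$ are the usual characteristic roots. We prove the following.

\begin{enumerate}[(1)]
\item A lag with at most $n$ modes gives at most $2n$ triggers if $\gamma<0$, and at most $2n-1$ if $\gamma\ge0$ (Theorem \ref{t:upper}). Hence the bounds of \cite{Zh} hold for all unimodal lags.
\item For every price process, both bounds are attained by an $n$-point lag when $|\gamma|$ is small. The lag can be chosen so that no rule with fewer triggers secures a prescribed fraction of the value at all prices (Theorem \ref{t:lower}).
\item There is a number $\gamma_*\in(-1,0)$ at which the worst case jumps from two triggers to infinitely many. For $\gamma\le\gamma_*$ every lag gives at most two. For each $\gamma\in(\gamma_*,0)$ some bounded lag gives infinitely many (Theorem \ref{t:neg}).
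\item For $\gamma\ge-\lambda_1$ every lag gives one trigger. If $\mu>0$, then for each $\gamma\in[0,-\lambda_1)$ some two-point lag gives three (Theorem \ref{t:pos}).
\end{enumerate}
In particular, when the firm has an exit option, there may be no fixed delay that reproduces the entry rule of a random one.

The paper is organized as follows. Section \ref{s:stop} collects facts on optimal stopping. Section \ref{s:trans} studies how a random delay transforms a function. Section \ref{s:model} states the model and reduces it to a single stopping problem. Section \ref{s:main} proves the four theorems.

\section{Some facts concerning optimal stopping}\label{s:stop}

Let $B$ be a standard Brownian motion for a filtration $\{\mathscr F_t\}$ satisfying the usual conditions. Throughout, $\sigma>0$, $r>\max\{\mu,0\}$, $m:=\mu-\sigma^2/2$ and $X(t):=mt+\sigma B(t)$. The roots of $\sigma^2\lambda^2/2+m\lambda=r$ are $\lambda_1<0$ and $\lambda_2>1$.

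Let $g\in C^1(\R)$ be $C^2$ away from $0$, with finite one-sided limits of $g''$ at $0$. Assume that $g(x)-ce^x$ is bounded for some $c>0$. Define
\[
V(x):=\sup_\tau\E\big[e^{-r\tau}g(x+X(\tau))\big],\qquad \cS:=\{V=g\},
\]
where the reward is zero on $\{\tau=\infty\}$. For a closed set $A\subset\R$, let $V_A(x)$ be the value of stopping when $x+X$ first lies in $A$.

The components of $\R\setminus A$ are the \emph{waiting intervals} of $A$, and their finite endpoints are its \emph{triggers}. An endpoint shared by two waiting intervals is counted twice. When no set is named, we mean $A=\cS$.

\begin{theorem}[{\cite[Section 5]{DK}}]\label{t:DK}
Put $z=e^{(\lambda_2-\lambda_1)x}$ and $F(z):=e^{-\lambda_1x}g(x)$. Let $W$ be the least nonnegative concave majorant of $F$ on $(0,\infty)$. Then $V(x)=e^{\lambda_1x}W(z)$, the function $W$ is affine on each component of $\{W>F\}$, and $V_\cS=V$.
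\end{theorem}

We will work with
\[
\psi(x):=e^{-\lambda_2x}g(x)=F(z)/z,\qquad
h:=\mathcal Dg:=-g''+(\lambda_1+\lambda_2)g'-\lambda_1\lambda_2g,
\]
taking $h$ left-continuous at $0$. Note that $\mathcal D=(2/\sigma^2)(r-\mathcal L)$, where $\mathcal L$ is the generator of $X$.

\begin{lemma}\label{l:basic}
\begin{enumerate}[{\rm(i)}]
\item $0<\sup_{y\ge x}\psi(y)\le e^{-\lambda_2x}V(x)\le\sup\psi$ for all $x$.
\item $h\ge0$ on $\cS$. Every waiting interval is bounded above and contains a point where $h<0$.
\item If $\int_Ie^{-\lambda_2y}h(y)\dd y\ge0$ for every bounded interval $I$ having $x$ as an endpoint, then $x\in\cS$.
\item If two waiting intervals share an endpoint $x$, then $W$ is given by the same affine function on both, and $V_{\cS\setminus\{x\}}=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Stopping at a level $y\ge x$ yields $e^{\lambda_2x}\psi(y)$, and $e^{-rt+\lambda_2X(t)}$ is a positive martingale. This gives (i).

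\noindent 2. Direct differentiation gives
\begin{equation}\label{e:F}
\frac{\dd}{\dd x}F'(z)=-\frac{e^{-\lambda_2x}h(x)}{\lambda_2-\lambda_1}\qquad(x\ne0).
\end{equation}
We have $F(0^+)=0$, while $F(z)\to\infty$ and $F(z)/z\to0$ as $z\to\infty$. Thus for each $\eta>0$ there is an $L$ with $W(z)\le\min\{\eta+Lz,L+\eta z\}$. Hence $W(0^+)=0$ and $W(z)/z\to0$.

At a point of $\cS$, every supporting line of $W$ is the tangent of $F$. So $W$ is differentiable there, and $F$ cannot be strictly convex immediately to the left. Therefore $h\ge0$ on $\cS$.

On a waiting interval unbounded above, $W$ would be constant, which contradicts $F\to\infty$. On any other waiting interval, $F$ lies strictly below its chord, so it is not concave. This proves (ii).

\noindent 3. Under the assumption of (iii), \eqref{e:F} shows that the tangent of $F$ at $z$ majorizes $F$. It is nonnegative, because $F(0^+)=0$ and $F$ is eventually positive. Hence $W(z)=F(z)$.

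\noindent 4. The first claim of (iv) follows from the differentiability of $W$. For the second, note that on the merged interval both $e^{-\lambda_1\cdot}V_{\cS\setminus\{x\}}$ and $W$ are the chord of $F$.
\end{proof}

\section{The transformation induced by a random delay}\label{s:trans}

For $t\ge0$ and a finite measure $\nu$ on $[0,\infty)$, set
\[
T_tf(x):=e^{-rt}\E f(x+X(t)),\qquad T_\nu f:=\int T_tf\,\nu(\dd t),\qquad R_\nu:=\int e^{-rt}\nu(\dd t).
\]
We write $[t]$ for the unit mass at $t$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put
\[
\theta:=m+\sigma^2\lambda_2=\sigma^2(\lambda_2-\lambda_1)/2>0.
\]
For $t>0$, let $p_t$ and $q_t$ be the densities of $X(t)$ and $\theta t+\sigma B(t)$. Then
\begin{equation}\label{e:q}
e^{-rt}p_t(y)=e^{-\lambda_2y}q_t(y),\qquad
q_t(y)=q_t(0)\exp\Big(\frac{\theta y}{\sigma^2}-\frac{y^2}{2\sigma^2t}\Big).
\end{equation}

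The two functions that the model will produce are
\[
u(x):=\frac1{1-\lambda_1}\int_0^{\max\{x,0\}}(e^y-e^{\lambda_1y})\dd y,\qquad
k(x):=\mathcal Du(x)=\big((\lambda_2-1)e^x-\lambda_2\big)\mathbf 1_{\{x>0\}}.
\]
The values of $u$, $u'$ and $u''$ at $x$ lie in $[0,e^x]$. Also $k\ge-1$ and $|k(x)|\le\lambda_2e^x$. We abbreviate $k_t:=T_tk$ and $k_\nu:=T_\nu k$.

For $t>0$ we have $k_t(x)=\int_{-x}^\infty((\lambda_2-1)e^{x+y}-\lambda_2)e^{-\lambda_2y}q_t(y)\dd y$. Differentiating twice gives
\begin{align}
k_t'(x)&=(\lambda_2-1)e^x\int_{-x}^\infty e^{(1-\lambda_2)y}q_t(y)\dd y-e^{\lambda_2x}q_t(-x),\label{e:k1}\\
\big(e^{-x}k_t'(x)\big)'&=e^{(\lambda_2-1)x}q_t'(-x).\label{e:k2}
\end{align}
In particular,
\begin{equation}\label{e:bd}
|k_t(x)|\le\lambda_2e^x,\qquad |k_t'(x)|\le(\lambda_2-1)e^x+p_t(-x).
\end{equation}

\begin{lemma}\label{l:k}
\begin{enumerate}[{\rm(i)}]
\item The function $k_\nu$ vanishes at $-\infty$ and is $C^1$ away from $0$. It is left-continuous at $0$, with $k_\nu(0^+)=k_\nu(0)-\nu(\{0\})$. On $x>0$ it is a convex function of $e^x$. If $\int t^{-1/2}\nu(\dd t)<\infty$, it is $C^1$ on $\R$.
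\item There is a $t_0>0$ such that $k_t'(0)$ has the sign of $t-t_0$. Moreover, $k_{t_0}'<0$ on $(-\infty,0)$, $k_{t_0}(0)<0$ and $k_{t_0}''(0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The right side of \eqref{e:k2} has the sign of $x+\theta t$, and $k$ is affine in $e^x$ for $x>0$. This gives the convexity. The rest of (i) follows from \eqref{e:bd} by dominated convergence.

\noindent 2. By \eqref{e:q} and \eqref{e:k1},
\[
\frac{k_t'(0)}{q_t(0)}=(\lambda_2-1)\int_0^\infty e^{(1-\lambda_2)y}\Big(e^{\theta y/\sigma^2-y^2/(2\sigma^2t)}-1\Big)\dd y.
\]
This increases strictly and continuously in $t$, from $-1$ to a limit in $(0,\infty]$. Let $t_0$ be its zero. The function $e^{-x}k_{t_0}'(x)$ vanishes at $-\infty$ and at $0$, and its derivative has the sign of $x+\theta t_0$. The remaining claims follow.
\end{proof}

The next lemma moves any negative point to the origin by changing the measure.

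\begin{lemma}\label{l:shift}
For each $x_0<0$ there is a finite measure $\tilde\nu$ with a bounded density such that $R_{\tilde\nu}\le R_\nu$ and $k_{\tilde\nu}(x)=k_\nu(x_0+x)$ for all $x\le0$. If $\nu$ has bounded support, so does $\tilde\nu$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time $X$ hits $-x_0$. It has a bounded density. Define $\tilde\nu$ by
\[
\int f\,\dd\tilde\nu=\int\E\big[e^{-r\tau}f(t-\tau);\ \tau<t\big]\nu(\dd t).
\]
Then $R_{\tilde\nu}=\int e^{-rt}\mathbb P(\tau<t)\nu(\dd t)\le R_\nu$. For $x\le0$, we have $k(x_0+x+X(t))=0$ unless $\tau<t$. The strong Markov property therefore gives $k_t(x_0+x)=\E[e^{-r\tau}k_{t-\tau}(x);\tau<t]$. It remains to integrate against $\nu$.
\end{proof}

We say that a law on $[0,\infty)$ has \emph{at most $n$ modes} if it is a weak limit of laws with densities $f\in C_c^1((0,\infty))$ such that $f'$ changes sign at most $2n-1$ times. This includes every law carried by $n$ points. For $n=1$ it includes the constant, uniform, gamma, Weibull and lognormal laws.

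The proof of the following lemma rests on the total positivity of $q_t(y)$ for $y>0$. Yu \cite{Yu} used this property to show that a normal variance-mean mixture with a unimodal mixing density is unimodal. Identity \eqref{e:k2} is what connects such mixtures to our problem.

\begin{lemma}\label{l:signs}
If $\nu$ has at most $n$ modes, there are no points $x_1<\dots<x_{2n+1}$ such that $k_\nu(x_{2j})>\max\{k_\nu(x_{2j-1}),k_\nu(x_{2j+1})\}$ for $j=1,\dots,n$.
\end{lemma}

\begin{proof}
1. Suppose that such points exist. By left-continuity we may take them nonzero. For $x\ne0$ the map $t\mapsto k_t(x)$ is bounded and continuous on $[0,\infty)$. So we may assume that $\nu$ has a density $f\in C_c^1((0,\infty))$ and that $f'$ changes sign at most $2n-1$ times.

\noindent 2. Put $\ell(x):=e^{-x}k_\nu'(x)$ and $q:=\int q_tf(t)\dd t$. By the mean value theorem, $\ell$ takes the signs $+,-,\dots,+,-$ at $2n$ increasing points. Since $\ell(-\infty)=0$, so does $\ell'$. By \eqref{e:k2}, $\ell'>0$ on $[0,\infty)$, so all the points for $\ell'$ are negative.

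Using \eqref{e:k2} again, $q'$ takes the signs $-,+,\dots,-,+$ at $2n$ increasing positive points. Since $q>0$ and $q(\infty)=0$, $q'$ is negative at a further point. Thus $Q(y):=e^{-2\theta y/\sigma^2}q'(y)$ changes sign at least $2n$ times on $(0,\infty)$. As $Q(\infty)=0$, the same is true of $Q'$.

\noindent 3. From $\partial_tq_t=\sigma^2q_t''/2-\theta q_t'$, integration by parts and \eqref{e:q},
\[
Q'(y)=-\frac2{\sigma^2}e^{-\theta y/\sigma^2}\int_0^\infty e^{-y^2/(2\sigma^2t)}q_t(0)f'(t)\dd t.
\]
After the substitution $v=1/(2\sigma^2t)$, the integral is the Laplace transform, evaluated at $y^2$, of a function with at most $2n-1$ sign changes. By Laguerre's rule of signs \cite[Part V, Chapter 1]{PS}, a Laplace transform has no more sign changes than the function transformed. This contradicts Step 2.
\end{proof}

\section{The model}\label{s:model}

The price is $P(t)=pe^{X(t)}$. As in \cite{Zh}, each decision takes a fixed time $\delta\ge0$ to implement. An entry decision must in addition first pass through a lag $\Delta$, which has law $\nu$ on $[0,\infty)$ and is independent of $\mathscr F_\infty$. The firm does not know $\Delta$ when it decides to enter, and it can decide to exit once $\Delta$ has elapsed. Its value is
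\[
J(p):=\sup_{\tau_I,\tau_O}\E\left[\int_{\tau_I+\Delta+\delta}^{\tau_O+\delta}e^{-rt}(P(t)-C)\dd t-e^{-r(\tau_I+\Delta+\delta)}K_I-e^{-r(\tau_O+\delta)}K_O\right].
\]
Here $\tau_I$ is an $\{\mathscr F_t\}$-stopping time, and $\tau_O\ge\tau_I+\Delta$ is a stopping time of $\{\mathscr F_t\vee\sigma(\Delta)\}$. The case $\Delta=0$ is the problem of \cite{Zh}.

The reduction below follows \cite{Ok,Zh}.

\begin{theorem}\label{t:red}
Let $C>rK_O$, and let $\gamma$ be given by \eqref{e:gamma}. Set
\[
p_O:=e^{-\mu\delta}\frac{\lambda_1}{\lambda_1-1}(r-\mu)\Big(\frac Cr-K_O\Big),\qquad
g_0:=\frac{\gamma}{\lambda_1\lambda_2}+u,\qquad g:=T_\nu g_0.
\]
Then $J(p)=-\lambda_1e^{-r\delta}(C/r-K_O)\,V(\log(p/p_O))$. It is optimal to decide to enter when $\log(P/p_O)$ first lies in $\cS$, and to decide to exit at the first time $t\ge\tau_I+\Delta$ with $P(t)\le p_O$.
\end{theorem}

\begin{proof}
Put $\tau:=\tau_I+\Delta$, $c_1:=e^{(\mu-r)\delta}/(r-\mu)$ and $c_2:=e^{-r\delta}(C/r-K_O)$. All terms below are integrable, since $\E\sup_te^{-rt}P(t)<\infty$. By the strong Markov property, the payoff equals
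\[
\E\Big[e^{-r\tau}\big(c_1P(\tau)-e^{-r\delta}(C/r+K_I)\big)+e^{-r\tau_O}\big(c_2-c_1P(\tau_O)\big)\Big].
\]
The second term is the payoff of a perpetual put. Its optimal exercise region is $(0,p_O]$, and its value at a price $p>p_O$ is $(c_2-c_1p_O)(p/p_O)^{\lambda_1}$; see \cite[Theorem 5.3]{Zh}. Since $c_1p_O=-\lambda_1c_2/(1-\lambda_1)$, maximizing over $\tau_O$ leaves
\[
-\lambda_1c_2\,\E\big[e^{-r\tau}g_0(\log(P(\tau)/p_O))\big].
\]
Conditioning on $\mathscr F_{\tau_I}$ replaces $\tau$ by $\tau_I$ and $g_0$ by $g$. Now apply Theorem \ref{t:DK}.
\end{proof}

\begin{remark}\label{r:h}
\begin{enumerate}[(1)]
\item If $C\le rK_O$, the put is worthless. The entry reward is then affine and increasing in the price, so there is at most one trigger.
\item The function $g$ is nondecreasing and satisfies the assumptions of Section \ref{s:stop}, with
\[
h=k_\nu-\gamma R_\nu.
\]
A trigger $x$ corresponds to the price $p_Oe^x$.
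\item Multiplying $\nu$ by a positive constant changes neither $\cS$ nor $V_A/V$. In constructions we may therefore use finite measures and normalize at the end.
\end{enumerate}
\end{remark}

\section{The number of entry triggers}\label{s:main}

In this section $C>rK_O$, and $g$ is as in Theorem \ref{t:red}. Put
\[
N(n,\gamma):=\begin{cases}2n,&\gamma<0,\\ 2n-1,&\gamma\ge0.\end{cases}
\]
The function $\Psi_0(x):=e^{-\lambda_2x}u(x)$ is continuous, nonnegative, and vanishes at $\pm\infty$. By \eqref{e:q},
\begin{equation}\label{e:psi}
\psi(x)=\frac{\gamma R_\nu}{\lambda_1\lambda_2}e^{-\lambda_2x}+\int\Psi_t(x)\nu(\dd t),
\end{equation}
where $\Psi_t(x):=e^{-\lambda_2x}T_tu(x)=\E\Psi_0(x+\theta t+\sigma B(t))$.

We begin with the upper bound.

\begin{theorem}\label{t:upper}
If $\nu$ has at most $n$ modes, there are at most $N(n,\gamma)$ entry triggers. If $\gamma\ge0$, one waiting interval is unbounded below.
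\end{theorem}

\begin{proof}
Suppose that there are $n+1$ waiting intervals. By Lemma \ref{l:basic}(ii), each contains a point with $h<0$, and consecutive ones are separated by a point with $h\ge0$. Since $h-k_\nu$ is constant, this contradicts Lemma \ref{l:signs}. So there are at most $2n$ triggers.

If $\gamma\ge0$, then $\limsup_{x\to-\infty}\psi(x)\le0$ by \eqref{e:psi}. Lemma \ref{l:basic}(i) shows that all sufficiently negative $x$ lie outside $\cS$. This removes one trigger.
\end{proof}

The bound cannot be lowered, even for a firm that is content with a small fraction of the value.

\begin{theorem}\label{t:lower}
Fix $r,\mu,\sigma$, an integer $n\ge1$ and $\eta\in(0,1)$. There are an $n$-point law $\nu$ and a number $\gamma_0>0$ such that the following hold whenever $|\gamma|\le\gamma_0$.
\begin{enumerate}[{\rm(i)}]
\item Every closed set $A$ with $V_A\ge\eta V$ on $\R$ has at least $N(n,\gamma)$ triggers.
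\item The set $\cS$ has exactly $N(n,\gamma)$ triggers, and they are distinct.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For $t\ge1$ and some $c>0$,
\[
\max\Psi_t\ge\Psi_t(-\theta t)=\E\Psi_0(\sigma B(t))\ge c/\sqrt t.
\]
On the other hand, $u(x)\le e^x$ gives $\Psi_t(x)\le e^{(1-\lambda_2)x-(r-\mu)t}$. Hence $\widehat\Psi_t:=\Psi_t/\max\Psi_t$ tends to zero as $t\to\infty$, uniformly on each half-line $[y,\infty)$. For fixed $t$ it vanishes at $-\infty$.

\noindent 2. Fix $M>1+5/\eta$ and put $t_1:=1$. Given $t_1,\dots,t_j$, let $x_j$ maximize $\widehat\Psi_{t_j}$. By Step 1 we can choose $y_j<x_j$, and then $t_{j+1}>t_j$, so that
\[
\sum_{i\le j}M^i\widehat\Psi_{t_i}(y_j)\le\frac12,\qquad
M^{j+1}\widehat\Psi_{t_{j+1}}\le2^{-j-1}\quad\text{on }[y_j,\infty).
\]
The second condition forces $x_{j+1}<y_j$. Thus
\[
y_n<x_n<\dots<y_1<x_1<y_0:=+\infty.
\]

Take $\nu:=\sum_{j=1}^nM^j[t_j]/\max\Psi_{t_j}$. Choose $\gamma_0$ so that, for $|\gamma|\le\gamma_0$, the first term in \eqref{e:psi} has modulus at most $1$ on $[y_n,\infty)$. Then for $1\le j\le n$,
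\begin{equation}\label{e:peaks}
\psi(y_j)\le2,\qquad \psi(x_j)\ge M^j-1,\qquad \psi(x)\le3M^{j-1}\quad\text{for }x\ge y_{j-1}.
\end{equation}

\noindent 3. Let $V_A\ge\eta V$. By Lemma \ref{l:basic}(i) and \eqref{e:peaks},
\begin{equation}\label{e:need}
e^{-\lambda_2x}V_A(x)\ge\eta(M^j-1)>5M^{j-1}\qquad\text{for }x\le x_j.
\end{equation}
Since $\psi(y_j)\le2$, this shows that $y_j\notin A$.

Suppose that $A$ misses $(y_j,y_{j-1})$. As $g$ is nondecreasing, \eqref{e:peaks} gives
\[
g(y)\le2e^{\lambda_2x_j}+3M^{j-1}e^{\lambda_2y}\qquad\text{for all }y\in A.
\]
Optional stopping yields $e^{-\lambda_2x_j}V_A(x_j)\le2+3M^{j-1}$, contrary to \eqref{e:need}. So $y_1,\dots,y_n$ lie in different waiting intervals of $A$, each bounded above. This gives at least $2n-1$ triggers.

If $\gamma<0$, then $V\ge g\ge\gamma R_\nu/(\lambda_1\lambda_2)>0$ on $\R$. Were $A$ bounded below, $V_A$ would vanish at $-\infty$. Hence the waiting interval containing $y_n$ is also bounded below, and (i) follows.

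\noindent 4. By (i) and Theorem \ref{t:upper}, $\cS$ has exactly $N(n,\gamma)$ triggers. If two coincided, Lemma \ref{l:basic}(iv) would give an optimal set with two fewer, contradicting (i).
\end{proof}

In Theorem \ref{t:lower} the range of costs depends on $n$. We now fix the costs and allow all laws. For $t>0$ define
\begin{align*}
a(t)&:=e^{rt}k_t(0)=(\lambda_2-1)e^{\mu t}\Phi\big((m+\sigma^2)\sqrt t/\sigma\big)-\lambda_2\Phi\big(m\sqrt t/\sigma\big),\\
b(t)&:=e^{rt}k_t'(0)=(\lambda_2-1)e^{\mu t}\Phi\big((m+\sigma^2)\sqrt t/\sigma\big)-p_t(0).
\end{align*}
Let $\Gamma$ be the convex hull of the plane curve $\{(a(t),b(t)):t>0\}$, and put
\[
\gamma_*:=\inf\{a:(a,b)\in\Gamma,\ b\ge0\}.
\]
This number depends only on $r$, $\mu$ and $\sigma$.

\begin{lemma}\label{l:star}
We have $-1<\gamma_*\le a(t_0)<0$, where $t_0$ is the unique zero of $b$. If $\mu\ge\sigma^2/2$, then $\gamma_*=a(t_0)$.
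\end{lemma}

\begin{proof}
1. Lemma \ref{l:k}(ii) gives $\gamma_*\le a(t_0)<0$. Also
\[
a(t)\ge-\mathbb P\big(0<X(t)<\log(\lambda_2/(\lambda_2-1))\big).
\]
This probability is continuous in $t$ and less than $1$, with limits $1/2$ at $0$ and $0$ at $\infty$. So $\gamma_*>-1$.

\noindent 2. Put $\kappa:=(m+\sigma^2)\theta/\sigma^2$. Differentiation gives
\[
a'=\mu b+\tfrac12\theta p_t(0),\qquad b'=\mu b+\tfrac12(\kappa+1/t)p_t(0).
\]
If $m\ge0$, then $c:=\theta/(\kappa+1/t_0)$ lies in $(0,1)$, and
\[
(a-cb)'=(1-c)\mu b+\tfrac12c\,(1/t_0-1/t)\,p_t(0)
\]
has the sign of $t-t_0$. Thus $a-cb\ge a(t_0)$ on the curve, and hence on $\Gamma$. This gives $\gamma_*\ge a(t_0)$.
\end{proof}

\begin{theorem}\label{t:neg}
\begin{enumerate}[{\rm(i)}]
\item If $\gamma\le\gamma_*$, every law $\nu$ gives at most two entry triggers. If $\gamma\le-1$, immediate entry is optimal for every law.
\item If $\gamma_*<\gamma<0$, some law $\nu$ with bounded support gives infinitely many distinct entry triggers. The corresponding prices accumulate at $p_O$ from below.
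\end{enumerate}
\end{theorem}

\begin{proof}
1. We first prove (i). If $\gamma\le-1$, then $h\ge0$ because $k\ge-1$, and so $\cS=\R$.

Let $\gamma\le\gamma_*$ and suppose that there are two waiting intervals. Then there are $x_1<x_2<x_3$ with $h(x_1)<0\le h(x_2)$ and $h(x_3)<0$. If $x_2>0$, Lemma \ref{l:k}(i) gives $h\ge0$ on $[0,x_2]$, so $x_1<0$ and we may replace $x_2$ by $0$. Thus we may assume $x_2\le0$. The mean value theorem, applied between $x_1$ and the next zero of $h$, gives $x_0<0$ with $h(x_0)<0$ and $h'(x_0)>0$.

Take $\tilde\nu$ from Lemma \ref{l:shift}. Then $k_{\tilde\nu}'(0)=h'(x_0)>0$. The vector $(k_{\tilde\nu}(0),k_{\tilde\nu}'(0))/R_{\tilde\nu}$ is the mean of $(a(t),b(t))$ under a probability measure, so it belongs to the convex set $\Gamma\subset\R^2$. Since $\gamma_*<0$,
\[
k_\nu(x_0)=k_{\tilde\nu}(0)\ge\gamma_*R_{\tilde\nu}\ge\gamma_*R_\nu\ge\gamma R_\nu.
\]
This contradicts $h(x_0)<0$.

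The remaining steps prove (ii). We make $h$ touch zero at the origin, and use very short lags to create a sequence of shallow dips to the left of it.

\noindent 2. \emph{A base measure.} Since $\gamma>\gamma_*$, there is a finitely supported measure $\nu_0$ on $(0,\infty)$ with $k_{\nu_0}(0)<\gamma R_{\nu_0}<0$ and $k_{\nu_0}'(0)\ge0$. The smooth function $k_{\nu_0}$ attains its minimum over $(-\infty,0]$ at some $x_0$, and $k_{\nu_0}'(x_0)=0$.

If $x_0<0$, move it to the origin by Lemma \ref{l:shift}. The inequality $k(0)<\gamma R$ holds for the new measure too, because $\gamma<0$. Then add a small positive multiple of $[t_0]$ and rescale. By Lemma \ref{l:k}(ii) we obtain a measure $\nu_1$ of bounded support, with $\int t^{-1/2}\dd\nu_1<\infty$ and $k_{\nu_1}(0)<\gamma R_{\nu_1}$, such that $H:=k_{\nu_1}-k_{\nu_1}(0)$ satisfies
\begin{equation}\label{e:H}
H'(0)=0,\qquad \lim_{x\uparrow0}\frac{H(x)}{x^2}=\frac12,\qquad H>0\ \text{on }(-\infty,0),\qquad H(-\infty)>0.
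\end{equation}

\noindent 3. \emph{The effect of a short lag.} Put $\xi(v):=v\varphi(v)$. For $t=s^2/\sigma^2$ with $0<s\le1$, \eqref{e:k2} and \eqref{e:bd} give, uniformly in $x\le0$,
\begin{equation}\label{e:short}
s^2k_t''(x)=s^2k_t'(x)+e^{\lambda_2x}\xi\big(x/s+\theta s/\sigma^2\big)=\xi(x/s)+O(s).
\end{equation}
Here we used that $\xi$ is Lipschitz and that $v\xi(v)$ is bounded. For $x<0$,
\[
\int_x^0(y-x)\xi(y/s)\dd y=-x^2\chi(|x|/s),\qquad
\chi(v):=\frac1{v^2}\int_0^v(v-w)w\varphi(w)\dd w.
\]
Note that $0<\chi(v)\le\min\{v,1/v\}$. Choose $0<v_1<v_2$ such that $\chi\le\frac14\max\chi$ outside $[v_1,v_2]$. Set
\[
d:=\frac{v_1^3}{40v_2^3},\qquad K:=\frac{1/2+d}{\max\chi}.
\]
Then $1/2-K\chi$ has minimum $-d$, and it is at least $1/4$ outside $[v_1,v_2]$.

\noindent 4. \emph{The law.} For small $\varepsilon>0$, let $\Lambda$ be Lebesgue measure on $[0,1/\varepsilon]$, and put
\[
\omega:=K\sum_{j\ge1}\varepsilon^{2j}\,[\varepsilon^{2j}/\sigma^2],\qquad
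\nu:=\nu_1+\alpha\Lambda+\beta[2t_0]+\omega.
\]
Each of these measures integrates $t^{-1/2}$. We choose $\alpha$ and $\beta$ so that $h(0)=h'(0)=0$. In what follows, all limits are as $\varepsilon\to0$.

Dynkin's formula gives $k_\Lambda=(2/\sigma^2)(u-T_{1/\varepsilon}u)$. Hence $k_\Lambda'(0)<0$, and $k_\Lambda$ tends to zero uniformly on $x<0$ together with its first two derivatives. Also $R_\Lambda\to1/r$ and $R_\omega\to0$. By \eqref{e:bd}, $k_\omega\to0$ uniformly on $x\le0$, and $k_\omega'(0)\to0$. By Lemma \ref{l:k}(ii), $k_\omega'(0)<0$ for small $\varepsilon$.

The two linear equations for $(\alpha,\beta)$ therefore converge to
\[
k_{\nu_1}(0)-\gamma R_{\nu_1}-\alpha\gamma/r+\beta\big(k_{2t_0}(0)-\gamma e^{-2rt_0}\big)=0,\qquad \beta k_{2t_0}'(0)=0.
\]
This system is nonsingular, and its solution has $\alpha>0$ and $\beta=0$. So for small $\varepsilon$ there is a solution, in which $\alpha$ tends to a positive limit and $\beta\to0$. Moreover $\beta>0$, since $\beta k_{2t_0}'(0)=-\alpha k_\Lambda'(0)-k_\omega'(0)$. Thus $\nu$ is a positive finite measure with bounded support.

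\noindent 5. \emph{The sign of $h$.} By Lemma \ref{l:k}(i) and $h(0)=h'(0)=0$, we have $h\ge0$ on $[0,\infty)$.

On $x\le0$, Step 4 shows that $h-H\to0$ uniformly. The function $h-H$ vanishes at $0$ together with its derivative. By \eqref{e:short}, its second derivative is $K\sum_j\xi(x/\varepsilon^j)+o(1)$. Integrating twice,
\begin{equation}\label{e:profile}
\frac{h(x)}{x^2}=\frac{H(x)}{x^2}-K\sum_{j\ge1}\chi(|x|/\varepsilon^j)+o(1)\qquad\text{uniformly in }x<0.
\end{equation}
For $x\le-\sqrt\varepsilon$ the sum is at most $\sqrt\varepsilon/(1-\varepsilon)$. By \eqref{e:H}, it follows that $h>0$ on $(-\infty,-\sqrt\varepsilon]$ for small $\varepsilon$. Here we use \eqref{e:profile} on $[-1,-\sqrt\varepsilon]$ and uniform convergence on $(-\infty,-1]$.

The interval $[-\sqrt\varepsilon,0)$ is the union of the blocks $I_i:=[-\varepsilon^{i-1/2},-\varepsilon^{i+1/2}]$, $i\ge1$. On $I_i$, the terms with $j\ne i$ in \eqref{e:profile} sum to at most $2\sqrt\varepsilon/(1-\varepsilon)$. Writing $v:=|x|/\varepsilon^i$, we get
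\[
h(x)/x^2=1/2-K\chi(v)+o(1)\qquad\text{uniformly in $i$ and }x\in I_i.
\]
Fix $\varepsilon$ so small that $[v_1/2,2v_2]\subset(\varepsilon^{1/2},\varepsilon^{-1/2})$ and the following hold on every block:
\begin{enumerate}[(a)]
\item $h<0$ at some point;
\item $h(x)\ge-2dx^2$ and $1\le e^{-\lambda_2x}\le2$;
\item $h(x)\ge x^2/8$ if $v\notin[v_1,v_2]$.
\end{enumerate}

\noindent 6. \emph{The dips do not merge.} Let $I$ be a subinterval of $I_i$ containing an endpoint of $I_i$. We claim that $\int_Ie^{-\lambda_2x}h\,\dd x\ge0$. This is clear from (c) if $I$ avoids the part $v\in[v_1,v_2]$. Otherwise $I$ contains the part $v\in[v_1/2,v_1]$ or the part $v\in[v_2,2v_2]$. Then (b) and (c) give
\[
\int_Ie^{-\lambda_2x}h(x)\dd x\ge\varepsilon^{3i}\Big(\frac{7v_1^3}{192}-\frac{4dv_2^3}{3}\Big)
=\varepsilon^{3i}v_1^3\Big(\frac7{192}-\frac1{30}\Big)>0.
\]
Outside the blocks $h\ge0$. Summing over blocks and using Lemma \ref{l:basic}(iii), we find that every endpoint of a block lies in $\cS$. By (a) and Lemma \ref{l:basic}(ii), every block contains a waiting interval. This proves (ii).
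\end{proof}

We turn to nonnegative sums. The condition $\gamma\ge-\lambda_1$ below reads
\[
K_I+K_O\ge\frac{-\lambda_1}{\lambda_2}\Big(\frac Cr-K_O\Big).
\]

\begin{theorem}\label{t:pos}
\begin{enumerate}[{\rm(i)}]
\item If $\gamma\ge-\lambda_1$, every law $\nu$ gives exactly one entry trigger.
\item If $\mu>0$ and $0\le\gamma<-\lambda_1$, some two-point law gives exactly three entry triggers, and they are distinct.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho_0:=\lambda_2g_0-g_0'$ and $\rho:=T_\nu\rho_0=\lambda_2g-g'$. Then
\begin{equation}\label{e:rho}
\psi'=-e^{-\lambda_2x}\rho,\qquad h=\rho'-\lambda_1\rho.
\end{equation}

\noindent 1. Let $\gamma\ge-\lambda_1$. For $x\ne0$,
\[
-\lambda_1\big(\rho_0'(x)-\rho_0(x)\big)=\gamma+\big(\lambda_2-(\lambda_2-\lambda_1)e^{\lambda_1x}\big)\mathbf 1_{\{x>0\}}>0.
\]
Applying $T_\nu$ gives $\rho'>\rho$ away from $0$, so $e^{-x}\rho$ is strictly increasing. Since $\rho(-\infty)=\gamma R_\nu/\lambda_1<0$ and $\rho(\infty)=\infty$, the function $\rho$ has a single zero $x^*$.

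By \eqref{e:rho}, $\psi$ is strictly increasing on $(-\infty,x^*]$, and $h\ge0$ on $(x^*,\infty)$. Lemma \ref{l:basic}(i) shows that $(-\infty,x^*)$ lies in a waiting interval. Lemma \ref{l:basic}(ii) shows that this interval is bounded above and that there is no other.

\noindent 2. Let $\mu>0$ and $0\le\gamma<-\lambda_1$. For large $t$ take
\[
\nu:=[0]+\frac{\gamma+1-1/t}{\lambda_2-1}\,e^{(r-\mu)t}\,[t].
\]
If $f(x)-ce^x$ is bounded, then $e^{(r-\mu)t}T_tf(x)=ce^x+O(e^{-\mu t})$ uniformly in $x$. Apply this to $f=k-\gamma$, with $c=\lambda_2-1$, and to $f=\rho_0$, with $c=(\lambda_2-1)/(1-\lambda_1)$. We obtain
\[
h(x)=(\lambda_2+\gamma-1/t)(e^x-1)-1/t+O(e^{-\mu t})\qquad\text{uniformly in }x>0,
\]
and
\[
\rho(0)\longrightarrow\frac{\gamma}{\lambda_1}+\frac{\gamma+1}{1-\lambda_1}=\frac{\gamma+\lambda_1}{\lambda_1(1-\lambda_1)}>0\qquad(t\to\infty).
\]
Thus for large $t$, $h<0$ immediately to the right of $0$. On $(0,\infty)$, the negative part of $h$ is $O(1/t)$ and vanishes outside an interval $(0,O(1/t))$. Consequently, for large $t$,
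\[
e^{-\lambda_1x}\rho(x)=\rho(0)+\int_0^xe^{-\lambda_1y}h(y)\dd y>0\qquad\text{for all }x\ge0.
\]

\noindent 3. Fix such a $t$. Then $\psi'<0$ on $[0,\infty)$. As $\sup\psi>0$ and $\limsup_{x\to-\infty}\psi\le0$, the function $\psi$ attains its maximum at some $x^*<0$. By Lemma \ref{l:basic}(i), $x^*\in\cS$.

The point $x^*$ separates the waiting interval that is unbounded below from the one containing all small positive $x$. Together with Theorem \ref{t:upper}, this gives exactly three triggers. If the two intervals shared an endpoint, Lemma \ref{l:basic}(iv) would make $W$ a single line through the origin on both. The positive trigger would then also maximize $\psi$, which is impossible.
\end{proof}

\begin{remark}
For $0<\gamma<-\lambda_1$ we have not determined the largest number of triggers over all laws. Nor do we claim that the level $-\lambda_1$ is sharp when $\mu\le0$.
\end{remark}

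\begin{example}
Use the data of the example in \cite{Zh}, namely $r=0.2$, $\mu=0.1$, $\sigma=0.3$, $\delta=1$ and $C=K_O=10$, and let $K_I$ vary. Then $\lambda_1\approx-2.806$, $\lambda_2\approx1.584$ and $t_0\approx3.467$. Lemma \ref{l:star} gives $\gamma_*=a(t_0)\approx-0.330$. With rounded endpoints, the worst case over all laws of the lag is as follows.
\[
\begin{array}{c|c}
\text{entry cost}&\text{number of entry triggers}\\ \hline
K_I\le-35.25&0\\
-35.25<K_I\le-18.33&2\\
-18.33<K_I<-10&\text{infinite}\\
K_I=-10&\text{unbounded}\\
-10<K_I<60.87&\text{at least }3\\
K_I\ge60.87&1
\end{array}
\]
The value $2$ is attained by $\Delta=0$ \cite[Theorem 5.6(vi)]{Zh}. For $K_I=-20$, the cost used in \cite{Zh}, no random lag produces a third trigger. For $K_I=-18$, a bounded one produces infinitely many.
\end{example}

\end{document}
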